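# Private Synthetic Data Generation in Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private synthetic data generator lets an analyst study a sensitive stream freely after one pass over it. Holland, Camtepe, Thapa and Xue built such a generator for $n$ points in $[0,1]^d$ using $O(k\log^2 n)$ words. Its Wasserstein error depends on the mass outside the $k$ most populated subdomains.

We remove both logarithmic factors and strengthen the accuracy guarantee. For fixed $d\ge2$, our algorithm $\mathtt{PrivLC}$ uses $O(M)$ words in the worst case, is $\varepsilon$-differentially private, and has expected error
$$O\left(\frac{M^{1-1/d}}{\varepsilon n}+\min_{k\le M}\Big(\frac kM\Big)^{1/d}\mathtt{opt}_k\right),$$
where $\mathtt{opt}_k$ is the distance from the data to the nearest distribution with $k$ atoms. For $d=1$ the first numerator is $\log^{3/2}(2M)$. In the plane, this guarantee was known for an offline mechanism that stores a complete hierarchy. We show that the memory is optimal up to a constant factor over polynomial parameter ranges, and that the noise term is optimal for $d\ge2$. The algorithm spends a constant number of bits per node on average, because each node counts only one of its children, chosen by a private vote.

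## 1. Introduction

Streams of locations, measurements and network events are often too large to store and too sensitive to publish. A private sketch handles both difficulties, but only for the queries it was designed to answer. A private synthetic data generator has no such restriction, since its samples can be passed to any later analysis.

Holland et al. [18] showed that a generator can be built in bounded memory. Their method, $\mathtt{PrivHP}$, keeps a Count-Min sketch at each deep level of a hierarchical partition and follows the $k$ most populated branches. It has two limitations. Every branch costs $\log^2 n$ words. Also, its error bound ignores how far the pruned points lie from the retained branches, so the bound need not improve when the data form a few tight clusters. We address both with a new generator, $\mathtt{PrivLC}$ (Private Light Child).

### 1.1. Problem and Solution

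Give $\Omega=[0,1]^d$ the $\ell_\infty$ metric. A stream $\mathcal X=(X_1,\dots,X_n)\in\Omega^n$ has public length $n\ge2$ and empirical measure $\mu_{\mathcal X}$. After one pass we must release a differentially private distribution $\mathcal T$ close to $\mu_{\mathcal X}$ in the 1-Wasserstein distance.

A hierarchy that resolves $M$ clusters can have about $M\log n$ nodes. A budget of $O(M)$ words therefore allows only a constant number of bits per node. We meet this budget as follows.

1. Each subdomain is counted only to the precision that matters at its diameter.
2. Each node holds a private vote to identify its lighter child and then counts only that child. The other child's mass is recovered by subtraction.
3. A private test detects when the structure is too large. The structure is then released, merged into a compressed summary, and restarted at a coarser precision.

### 1.2. Main Result

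Throughout, $d$ is fixed and implicit constants may depend on it. A word has $\Theta(\log n)$ bits, and $\log$ is the binary logarithm. Define
$$\mathtt{opt}_k(\mathcal X)=\min_{\mathcal C\subseteq\Omega,\ |\mathcal C|\le k}\frac1n\sum_{i=1}^n\operatorname{dist}(X_i,\mathcal C),\qquad 
\Lambda(M)=\begin{cases}\log^{3/2}(2M)&d=1,\\ M^{1-1/d}&d\ge2.\end{cases}$$

**Theorem 1.** *Let $0<\varepsilon\le1$ and let $1\le M\le\varepsilon n$ be an integer. $\mathtt{PrivLC}$ makes one pass over $\mathcal X$ and uses $O(M)$ words in the worst case. It takes $O(\log^2n)$ time per item and a further $O(M\log^4n)$ time over the whole run. Its output is an $\varepsilon$-differentially private generator $\mathcal T$, stored in $O(M)$ words, with*
$$\mathbb E[W_1(\mu_{\mathcal X},\mathcal T)]=O\left(\frac{\Lambda(M)}{\varepsilon n}+\min_{1\le k\le M}\Big(\frac kM\Big)^{1/d}\mathtt{opt}_k(\mathcal X)\right).$$

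To compare with [18], let $\|\mathtt{tail}_k^r\|_1$ count the items outside the $k$ most populated subdomains at level $r$ of the standard binary partition. Place a center in each of those subdomains, and at most $k$ more on a uniform grid. This shows that
$$\mathtt{opt}_{2k}\le k^{-1/d}\,\|\mathtt{tail}_k^r\|_1/n+O(2^{-r/d}).$$
So for every $k\le M/2$ and every $r$, the error in Theorem 1 is
$$O\left(\frac{\Lambda(M)}{\varepsilon n}+\frac{\|\mathtt{tail}_k^r\|_1}{M^{1/d}n}+2^{-r/d}\right).\tag{1}$$
The main theorem of [18] is stated with $r=\varepsilon n$, where the first term absorbs the last. Its proof stops the hierarchy at $r=\log(\varepsilon n)$. On that reading, the last term belongs in their bound too, because $\mathtt{PrivHP}$ spreads each item uniformly over a leaf.

Theorem 1 thus improves their result in three ways.

- The tail bound holds with $M=2k$ in place of $M=O(k\log^2n)$.
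- The benchmark is stronger. For $k$ clusters of radius $\eta$ we have $\mathtt{opt}_k\le\eta$, although the tail may contain almost every item.
- For $d=1$, the noise term has $\log^{3/2}M$ in place of $\log^2M$.

The time per item matches the $O(\log^2n)$ derived in the proof in [18]. Our additional time is larger than theirs by a polylogarithmic factor. The trade-off between accuracy and memory cannot be improved further.

**Theorem 2.** *Let $0<\varepsilon\le1$.*

*(a) Fix $A\ge1$ and $\zeta\in(0,1)$. Let $1\le k\le M\le(\varepsilon n)^{1-\zeta}$, with $\varepsilon n$ sufficiently large. Suppose an algorithm, private or not, stores a generator whose expected error on every stream is at most*
$$A\left(\frac{\Lambda(M)}{\varepsilon n}+\Big(\frac kM\Big)^{1/d}\mathtt{opt}_k\right).$$
*Then it uses $\Omega_{A,\zeta}(M\log(\varepsilon n))$ bits.*

*(b) For $2\le M\le\varepsilon n$, every $\varepsilon$-differentially private algorithm has expected error $\Omega(M^{1-1/d}/(\varepsilon n))$ on some stream with $\mathtt{opt}_M=0$.*

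When $\varepsilon n=n^{\Omega(1)}$, part (a) is a lower bound of $\Omega(M)$ words. Part (b) is a standard argument, and the planar case appears in [14].

### 1.3. Organization of the Paper

Sections 2 and 3 review earlier work and basic tools. Section 4 describes the decomposition. Section 5 defines the generator, proves privacy, and derives Theorem 1 from a utility bound and a memory bound. Section 6 develops the error measure, and Sections 7 and 8 prove the two bounds. The appendices contain two routine proofs and the proof of Theorem 2.

## 2. Related Work

| Method | Accuracy, $d=1$ | Accuracy, $d\ge2$ | Memory |
|---|---|---|---|
| $\mathtt{SRRW}$ [4] | $\frac{\log^{3/2}(\varepsilon n)}{\varepsilon n}$ | $\big(\frac{\log^{3/2}(\varepsilon n)}{\varepsilon n}\big)^{1/d}$ | $n$ |
| $\mathtt{PMM}$ [17] | $\frac{\log^2(\varepsilon n)}{\varepsilon n}$ | $(\varepsilon n)^{-1/d}$ | $\varepsilon n$ |
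| Heatmaps [14] | – | $\frac{\sqrt k}{\lambda\varepsilon n}+\lambda\,\mathtt{opt}_k$, for $d=2$ | complete hierarchy |
| $\mathtt{PrivHP}$ [18] | $\frac{\log^2M}{\varepsilon n}+\frac{\lVert\mathtt{tail}_k\rVert_1}{Mn}$ | $\frac{M^{1-1/d}}{\varepsilon n}+\frac{\lVert\mathtt{tail}_k\rVert_1}{M^{1/d}n}$ | $M=k\log^2n$ |
| $\mathtt{PrivLC}$ | $\frac{\log^{3/2}(2M)}{\varepsilon n}+\frac kM\mathtt{opt}_k$ | $\frac{M^{1-1/d}}{\varepsilon n}+(\frac kM)^{1/d}\mathtt{opt}_k$ | any $M\ge k$ |

*Table 1. Wasserstein error and memory in words, up to constants. The bound of [14] holds with probability $0.99$ for any chosen $\lambda\in(0,1)$. The other bounds hold in expectation.*

### 2.1. Private Hierarchical Decomposition

Besides [18], the closest work is that of Ghazi et al. [14], which builds on the sparse recovery framework of Indyk and Price [20]. Taking $M=\Theta(k/\lambda^2)$ in Theorem 1 recovers their planar accuracy for point data, now in one pass and $O(k/\lambda^2)$ words. We borrow the geometrically decaying privacy budget from [14]. The weighted tree norm and the division of cells into near and far come from [20]. Growing a tree by noisy tests is familiar from $\mathtt{PrivTree}$ [26].

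### 2.2. Privacy on Data Streams

Epasto et al. [11] and Cohen et al. [7] give private streaming algorithms for clustering whose space and additive error are polynomial in $k$ and $\log n$. Andersson et al. [1] obtain additive error nearly linear in $k$, with space that grows with the dataset. These works handle continual release and high dimension, which we do not. Like [11], we use a noisy threshold to decide when to summarize a block of the stream.

### 2.3. Non-Streaming Private Synthetic Data Generation

Worst-case Wasserstein rates are due to Boedihardjo et al. [4] and He et al. [17]. Later mechanisms adapt to the instance [12] or to its intrinsic dimension [16, 25]. They assume access to the whole dataset.

### 2.4. Non-Private Sketches

Randomly shifted grids [19], sampling at a rate proportional to cell diameter [13], and phases with an increasing cost estimate [6] are standard in geometric streaming. Compact encodings have been used to remove factors of $\log n$ for clustering [8, 24] and quantiles [15]. Those algorithms are not private. When deletions are allowed, recovering $k$ atoms in Wasserstein distance requires a doubly logarithmic space overhead [2]. Our sketch is nonlinear and supports insertions only.

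## 3. Preliminaries

We write $a\lesssim b$ for $a=O(b)$. Stored random bits count toward memory, and drawing one Bernoulli or Laplace variable counts as one step.

### 3.1. Privacy

Two streams are neighbors if they differ at one position. A mechanism is *$\varepsilon$-differentially private* if passing to a neighbor changes the probability of each output event by a factor of at most $e^\varepsilon$. We use basic composition and post-processing [10].

All noise is discrete. A variable $Z\sim\mathtt{Laplace}(c)$ has $\Pr[Z=z]\propto e^{-|z|/c}$ for $z\in\mathbb Z$. It satisfies $\Pr[|Z|\ge hc]\le2e^{-h}$, so $\mathbb E|Z|\le2c$ and $\mathbb Ee^{|Z|/(2c)}\le3$. We need the following form of the sparse vector technique [10].

**Lemma 1 (Noisy Threshold).** *Let $Z_0,\dots,Z_n$ be independent $\mathtt{Laplace}(1)$ variables, and let $K,Q_1,\dots,Q_n$ be integers. Let $T$ be the first $t\ge1$ with $Q_t+Z_t\ge K+Z_0$, or $n$ if there is none. Changing each $Q_t$ by at most an integer $a$ changes each $\Pr[T=t]$ by a factor of at most $e^{3a}$.*

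*Proof.* Add $a$ to $Z_0$ and $2a$ to $Z_t$. This maps the event $T=t$ for either sequence injectively into the same event for the other. It changes probabilities by a factor of at most $e^{3a}$. ∎

### 3.2. Utility

The distance $W_1(\mu,\nu)$ is the least cost of transporting $\mu$ to $\nu$. Equivalently, it is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$.

Our estimates use the increasing, subadditive function $\phi(\beta)=\min\{\beta,\beta^{1/3}\}$ and the inequality
$$x^{1/3}\le a^{-1/2}+ax\qquad(x\ge0,\ a>0).\tag{2}$$
A binomial variable $S$ with mean $\beta$ satisfies
$$\Pr[S<\beta/2]\le e^{-\beta/8},\qquad \ln\mathbb Ee^{3S^{1/3}}\lesssim\phi(\beta).\tag{3}$$
The first is Chernoff's bound. The second follows from $\ln\mathbb Ee^{aS}\le\beta(e^a-1)$, using $S^{1/3}\le S$ when $\beta\le1$ and (2) with $a=\beta^{-2/3}$ when $\beta>1$.

### 3.3. Approximate Counting

We use a variant of the Morris counter [23] whose steps shrink as the count grows. A *counter of scale $c$*, where $c\ge2$ is a power of two, stores an integer state $j$, initially $0$. The states are grouped into consecutive stages $a=0,1,\dots$, and stage $a$ has $3^a$ states. A state $j$ in stage $a$ has step $g_j=\max\{1,c2^{-a}\}$. Each arrival advances the state by one with probability $1/g_j$. The counter's value is $V=\sum_{i<j}g_i$.

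**Lemma 2.** *After $m$ arrivals,*
$$\mathbb E|V-m|\le2c,\qquad \mathbb E(1+j)^{1/3}\le1+2m/c,\qquad \Pr[j>0]\le m/c.$$

The proof is in Appendix A.

### 3.4. Private Release of Counters

**Lemma 3.** *One additional arrival changes the probability of each value of $V+\mathtt{Laplace}(c)$ by a factor of at most $e^{2/c}$.*

*Proof.* The law of $V$ depends only on the number of arrivals, so we may put the additional arrival last. Condition on the preceding state, whose step is some $g\le c$. The value increases by $g$ with probability $1/g$. The ratio of probabilities therefore lies between $1-(1-e^{-g/c})/g\ge1-1/c$ and $1+(e^{g/c}-1)/g\le1+2/c$. ∎

## 4. Private Hierarchical Decomposition in Optimal Memory

We first describe an algorithm $\mathtt{PrivLC}^\circ$ whose memory use is random. Section 5.2 imposes a hard limit on it. The constants $\kappa,\rho,K_1,K_2$ depend only on $d$ and are chosen in the proofs.

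### 4.1. Initialization

Let $L$ be the least positive multiple of $d$ with $2^{L/d}>2nL$. Then $\log n<L\lesssim\log n$. Set
$$w=2^{-\lceil(\log M)/d\rceil},\qquad B=ML,\qquad H=8L^3.$$
The memory target is $O(B)$ bits.

Tile $[0,2)^d$ with $R=(2/w)^d=\Theta(M)$ half-open cubes of side $w$. These are the *roots*, and they form level $0$. Bisect them along the coordinates in cyclic order down to level $L$. A cell $v$ has level $|v|$, and if $|v|<L$ it has children $v0$ and $v1$. Cells at level $l$ have diameter $\gamma_l=w2^{-\lfloor l/d\rfloor}$ and sides of length at least $\gamma_l/2$. We write $\gamma_v$ for $\gamma_{|v|}$, and likewise for other quantities indexed by level.

Draw $\xi$ uniformly from $[0,1)^d$. A bar denotes rounding each coordinate down to a multiple of $\gamma_L\le1/n$. The algorithm stores only $\bar\xi$ and replaces each item $X$ by $\bar X+\bar\xi$. This point is the lower corner of a level-$L$ cell, and it lies in the same cells as $\bar X+\xi$.

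The stream is processed in *phases*. Each phase has fresh randomness and a *tolerance* $\tau$, which is a power of two (negative exponents are allowed). The first tolerance $\tau_1$ is the least power of two that is at least $w/(\varepsilon L)$. Let $\sigma_0$ be the largest power of two that is at most $\kappa\varepsilon$, and put
$$\sigma_l=\sigma_02^{-\lfloor l/(2d)\rfloor},\qquad c_l=\max\{\tau/\gamma_l,\ 1/\sigma_l\}.$$
The number $c_l$ is the precision of the counts at level $l$. It satisfies
$$c_l\le c_{l+1}\le2c_l,\qquad c_{l+2d}\ge2c_l,\qquad \sum_l1/c_l\le4d\kappa\varepsilon.\tag{4}$$

### 4.2. Parsing the Data

During a phase, each root keeps an exact count. Each other cell $u$ has a counter of scale $c_u$ and an independent *sample count* $S_u$. Only $s_u=\min\{S_u,H\}$ is stored. A cell still in its initial state is represented implicitly.

A *vote* at $v$ selects a *kept child* $v^\star$, choosing $vb$ with probability proportional to $2^{-S_{vb}}$. The other child's counter is discarded, but both sample counts continue. This is an instance of the exponential mechanism [22].

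Let $z_v$ be the $\ell_1$ distance from $(s_{v0},s_{v1})$ to the nearest of the three *anchors* $(0,0)$, $(H,0)$ and $(0,H)$. The *load* is
$$Q=\sum_{|v|<L}q_v,\qquad q_v=\mathbf 1[s_{v0}+s_{v1}>0]+\lceil z_v^{1/3}\rceil.$$
A node has small load if it is almost empty, or if one child is saturated and the other is almost empty. One additional sample changes $Q$ by at most $2$.

> **Algorithm 1: One phase.** Draw $Z_0\sim\mathtt{Laplace}(1)$. When an item arrives at time $t$:
>
> 1. Increment the count of its root.
> 2. For $l=1,\dots,L$, let $u$ be its cell at level $l$ and let $v$ be the parent of $u$.
>    - If $u$ still has its counter, give the counter one arrival.
>    - With probability $1/c_l$, increment $S_u$. If this brings $S_{v0}+S_{v1}$ to $H/2$, hold the vote at $v$.
> 3. Draw $Z_t\sim\mathtt{Laplace}(1)$. End the phase if $Q+Z_t\ge K_2B+Z_0$ (an *alarm*) or if $t=n$.

### 4.3. Growing the Partition

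At the end of a phase the sketch is converted into a *code*, which consists of:

- an integer $y_v\ge0$ for each root $v$;
- a set of *open* cells at levels less than $L$, closed under taking parents;
- a kept child $v^\star$ and an integer estimate $y_{v^\star}\ge0$ for each open cell $v$.

A *leaf* is a root, or a child of an open cell, that is not itself open.

> **Algorithm 2: Growing a code.** For each root $v$, obtain $y_v$ by adding $\mathtt{Laplace}(c_0)$ to its count and clipping the result between $0$ and the length of the phase. Then search depth-first from each root. At a visited cell $v$ with $|v|<L$:
>
> 1. With probability $\frac78\,2^{-(s_{v0}+s_{v1})}$, leave $v$ closed and return.
> 2. Otherwise open $v$. If it has not voted, hold its vote now.
> 3. Let $V$ be the value of the counter of $v^\star$. Obtain $y_{v^\star}$ by clipping $V+\mathtt{Laplace}(c_{v^\star})$ to $[0,n]$ and rounding down to a multiple of $c_{v^\star}$. Store the integer $y_{v^\star}/c_{v^\star}$.
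> 4. Visit both children.

### 4.4. Consistency and Merging

A code defines a nonnegative, integer-valued measure $\nu$ from the top down. Each root has $\nu(v)=y_v$. An open cell gives
$$\nu(v^\star)=\min\{y_{v^\star},\nu(v)\}$$
to its kept child and the remainder to its other child. Each leaf places its mass at its lower corner.

For a measure $\nu$ and a power of two $\theta$, call $v$ *$\theta$-heavy* if $\gamma_v\nu(v)\ge\theta$. The code $\mathtt{Compress}(\nu,\theta)$ retains the root masses and opens exactly the $\theta$-heavy cells. At each open cell it keeps the lighter child $u$ and rounds $\nu(u)$ down to a multiple of $\max\{1,\theta/\gamma_u\}$. Only the multiplier is stored. Lemma 7 verifies that this is a valid code.

> **Algorithm 3: The main loop.** Set $\nu_0=0$. For $i=1,2,\dots$, until the stream ends:
>
> 1. If $\tau_i\le n$, run Algorithms 1 and 2 at tolerance $\tau_i$ to obtain a measure $\hat\nu_i$. Otherwise the phase is *idle*: it ignores all remaining items and sets $\hat\nu_i=0$.
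> 2. Let $\nu_i'=\nu_{i-1}+\hat\nu_i$, represented by the two codes. Let $\theta_i$ be the first of $\tau_i,2\tau_i,4\tau_i,\dots$ at which $\nu_i'$ has at most $K_1B$ heavy cells.
> 3. Set $\nu_i=\mathtt{Compress}(\nu'_i,\theta_i)$ and $\tau_{i+1}=\rho\theta_i$. Discard the sketch and the older codes.

Here $\rho\ge2$ is a power of two. Let $I$ be the number of phases. Clipping ensures that every root of $\nu'_i$ has mass at most $n$, so no cell is heavy at a threshold above $n$. Hence $\tau_I\le2\rho n$ and $I=O(\log n)$.

## 5. Private Synthetic Data

The measure $\nu_I$ describes the data inside each root. The weights of the roots are released separately, from exact root counts kept over the entire stream. Let $p$ be the distribution on the roots' lower corners that these counts define.

**Lemma 4.** *There is an $(\varepsilon/4)$-differentially private distribution $\pi$ on the roots' corners, with weights that are multiples of $1/n$, such that $\mathbb E[W_1(p,\pi)]\lesssim\Lambda(M)/(\varepsilon n)$. It can be computed in $O(M)$ words and $O(M\log n)$ time.*

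This follows from known mechanisms [5, 9, 17], and Appendix B gives the details.

The generator $\mathcal T^\circ$ draws a root from $\pi$ and then draws a point from $\nu_I$ conditioned on that root. If the root has no mass under $\nu_I$, it takes the root's corner. Finally, it subtracts $\bar\xi$ and clips to $[0,1]^d$.

### 5.1. Privacy

**Theorem 3.** *For sufficiently small $\kappa$, the algorithm $\mathtt{PrivLC}^\circ$ is $(\varepsilon/2)$-differentially private.*

*Proof.* Fix $\xi$. Imagine that each non-idle phase publishes a transcript. It contains the end time, the root estimates, and, for every cell at a level less than $L$, the opening decision, kept child and estimate. Unvisited cells are included. The code for $\nu_I$ is a function of these transcripts.

The start time and tolerance of a phase are determined by earlier transcripts. Given them, the probability of a transcript depends only on the items up to its end time, beginning at its start time. So the probability of a fixed sequence of transcripts is a product in which at most one factor involves the position where two neighboring streams differ.

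We compare that factor with a reference experiment in which the differing item is blank. Time advances and the alarm is tested, but the item is neither sampled nor counted. The reference experiment is the same for both streams.

First consider the end time, votes and opening decisions. Fix all sampling coins, and suppose the item is sampled at $J$ levels. Each of these samples has three effects.

- It changes $Q$ by at most $2$ at every time. By Lemma 1, this costs a factor of $e^6$.
- It changes the difference of the two tallies in one vote by at most $2$, since a vote uses the first $H/2$ samples, or all of them if there are fewer. This costs a factor of $4$.
- It changes the probabilities of one opening decision by a factor of at most $8$.

The ratio to the reference experiment is therefore at most $e^{10J}$, and it equals $1$ when $J=0$. We now average over the coins, as in amplification by sampling [21]. The ratio lies between
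$$\Pr[J=0]\ge\exp\Big(-2\sum_l1/c_l\Big)\quad\text{and}\quad \mathbb Ee^{10J}\le\exp\Big(e^{10}\sum_l1/c_l\Big).$$

Next condition on the end time, votes and opening decisions. These are independent of the counters' coins, and a kept counter has received every item of the phase that lies in its cell. The item affects one root count and at most one kept counter per level. By Lemma 3 and the definition of the Laplace law, the estimates contribute a further factor of at most $\exp(2\sum_l1/c_l)$ in either direction.

By (4), a small enough $\kappa$ puts the total ratio within $e^{\pm\varepsilon/8}$. The transcripts are thus $(\varepsilon/4)$-differentially private. Composition with Lemma 4 finishes the proof. ∎

### 5.2. Utility and Performance

**Theorem 4.** *For every $1\le k\le M$, we have $\mathbb E[W_1(\mu_{\mathcal X},\mathcal T^\circ)]\le\Delta_{\mathtt{noise}}+\Delta_{\mathtt{approx}}$, where*
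$$\Delta_{\mathtt{noise}}=O\Big(\frac{\Lambda(M)}{\varepsilon n}\Big),\qquad \Delta_{\mathtt{approx}}=O\big((k/M)^{1/d}\,\mathtt{opt}_k\big).$$

**Theorem 5.** *The output of $\mathtt{PrivLC}^\circ$ always has $O(B)$ bits. For each constant $a$, with probability at least $1-2^{-aB}$, the algorithm uses $O_a(M)$ words and meets the time bounds of Theorem 1, with constants depending on $a$.*

These are proved in Sections 7 and 8. Stopping a run that exceeds its memory could reveal information about the data. However, the failure probability in Theorem 5 is small enough to hide this by mixing with a uniform output, a device used by Balcer and Vadhan [3].

*Proof of Theorem 1.* Encode the output as a string of exactly $N=O(B)$ bits, and interpret invalid strings as a point mass at the origin. Since $\varepsilon\ge1/n$ and $B>\log n$, there is a constant $a$ with
$$\delta:=2^{-aB}\le\frac{\varepsilon\,2^{-N}}{8n}.$$
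With probability $1/n$, $\mathtt{PrivLC}$ returns a uniform $N$-bit string. Otherwise it runs $\mathtt{PrivLC}^\circ$ under the limits of Theorem 5, and returns a fixed string if a limit would be exceeded.

Let $P$ be its output law, and let $P^\circ$ be the law of the same mixture without limits. By Theorem 3, $P^\circ$ is $(\varepsilon/2)$-differentially private. Every string $g$ has $P^\circ(g)\ge2^{-N}/n$, so
$$|P(g)-P^\circ(g)|\le\delta\le\tfrac\varepsilon8P^\circ(g).$$
Thus $P/P^\circ$ lies within $e^{\pm\varepsilon/4}$ on every stream, and $P$ is $\varepsilon$-differentially private. The modification adds at most $\delta+1/n$ to the error in Theorem 4. ∎

## 6. Measuring Utility

For a signed measure on the corners of the level-$L$ cells, define
$$\|\nu\|=\sum_v\gamma_v|\nu(v)|,$$
where $v$ ranges over all cells. We repeatedly use $\sum_{l'\ge l}\gamma_{l'}\le2d\gamma_l$. Let $\mu$ be the counting measure of the rounded and shifted stream.

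**Lemma 5.** $W_1(\mu_{\mathcal X},\mathcal T^\circ)\lesssim W_1(p,\pi)+(\|\nu_I-\mu\|+1)/n$.

*Proof.* Let $\nu^v$ be the distribution that the generator uses inside root $v$, and put $\mu'=\sum_v\mu(v)\nu^v$. Points in two distinct roots are at most twice as far apart as those roots' corners. Hence
$$W_1\Big(\mu'/n,\ \sum_v\pi(v)\nu^v\Big)\le2W_1(p,\pi).$$
Also,
$$\|\mu'-\nu_I\|\le2d\gamma_0\sum_{v\text{ root}}|\mu(v)-\nu_I(v)|\le2d\|\nu_I-\mu\|.$$

The measures $\mu'$ and $\mu$ agree on every root. Telescoping a 1-Lipschitz function along the corners of each root-to-bottom path gives $nW_1(\mu'/n,\mu/n)\le2\|\mu'-\mu\|$. Undoing the shift and clipping do not increase this distance. Rounding moved each item by at most $1/n$. ∎

### 6.1. Quantifying a Decoding Error

Subtraction passes the error of a kept child on to its sibling. The next lemma shows that this costs only a constant factor overall.

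**Lemma 6.** *If a code defines $\nu$, then every nonnegative measure $m$ satisfies*
$$\|\nu-m\|\lesssim\sum_{v\text{ root}}\gamma_v|y_v-m(v)|+\sum_{v\text{ open}}\gamma_v|y_{v^\star}-m(v^\star)|+\sum_{v\text{ leaf},\ |v|<L}\gamma_vm(v).$$

*Proof.* Put $e_v=\nu(v)-m(v)$. For an open cell $v$,
$$|e_{v0}|+|e_{v1}|\le|e_v|+2|y_{v^\star}-m(v^\star)|.$$
To see this, first suppose that $y_{v^\star}=m(v^\star)$. Then either $e_{v^\star}=0$ or both children's errors are nonpositive. In both cases the left side equals $|e_v|$. Changing $y_{v^\star}$ moves each child's mass by no more than the size of the change.

Below a leaf $v$, the errors on any one level sum to at most $\nu(v)+m(v)\le|e_v|+2m(v)$. Therefore
$$\sum_{|v|=l}|e_v|\le\sum_{v\text{ root}}|e_v|+2\sum_{v\text{ open},\,|v|<l}|y_{v^\star}-m(v^\star)|+2\sum_{v\text{ leaf},\,|v|<l}m(v).$$
Multiply by $\gamma_l$ and sum over $l$. ∎

### 6.2. Quantifying a Compression Error

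**Lemma 7.** *Let $\nu$ be a nonnegative integer-valued measure with root masses at most $n$. Suppose it has $N$ heavy cells at a threshold $\theta\ge\tau_1$. Then $\mathtt{Compress}(\nu,\theta)$ is a valid code of $O(N+B)$ bits, and its measure is within $O((N+R)\theta)$ of $\nu$ in the norm $\|\cdot\|$.*

*Proof.* The parent of a heavy cell is heavy. No cell at level $L$ is heavy, because $n\gamma_L<w/L\le\tau_1$. So the code is valid. Each open cell contributes at most $2\theta$ to the bound of Lemma 6. Each of the $N+R$ leaves contributes at most $\theta$.

For the length, let $f(v)=\log\max\{1,\gamma_v\nu(v)/\theta\}$. This vanishes on cells that are not heavy, so
$$\sum_{v\text{ heavy}}\big(f(v0)+f(v1)\big)\le\sum_{v\text{ heavy}}f(v).$$
The heavier child of $v$ has at least half its mass and half its diameter, so its $f$-value is at least $f(v)-2$. It follows that $\sum_{v\text{ heavy}}f(v^\star)\le2N$.

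The multiplier stored for $v^\star$ is at most $2^{f(v^\star)}$. A self-delimiting encoding of it takes $O(1+f(v^\star))$ bits. The shape of the forest takes $O(N+R)$ bits, and the root masses and $\theta$ take $O(B)$ bits. ∎

## 7. Proof of Theorem 4

Fix $k$ and an optimal set $\mathcal C$ of at most $k$ centers. Put $\lambda=(k/M)^{1/d}$. Assign each rounded item $x$ to its nearest center, and let $r_x$ be the distance between them. Then
$$\mathtt{cost}:=\sum_xr_x\le n\,\mathtt{opt}_k+1.$$
When we speak of cell membership, both items and centers are shifted by $\xi$.

Call a cell $v$ *near* if it is within $\gamma_v/\lambda$ of a center, and *far* otherwise. Each level has $O(k\lambda^{-d})=O(M)$ near cells. An item in a far cell $v$ has $\gamma_v<\lambda r_x$. Hence, for every shift,
$$F:=\sum_{v\text{ far}}\gamma_v\mu(v)\le2d\lambda\,\mathtt{cost}.\tag{5}$$

The proof has three steps.

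- **Step (1).** Bound the error of one phase in terms of its tolerance.
- **Step (2).** Show that alarms cease when the tolerance reaches about $\lambda\,\mathtt{cost}/B$.
- **Step (3).** Sum the errors of all phases and compressions.

### 7.1. Step (1): One Phase

Let $m_i$ be the counting measure of phase $i$. Put $D_i=\|\hat\nu_i-m_i\|$ and $F_i=\sum_{v\text{ far}}\gamma_vm_i(v)$.

**Lemma 8.** *Conditioned on $\xi$ and the earlier phases, $\mathbb ED_i\lesssim B\tau_i+\mathbb EF_i$. The constant does not depend on $\rho$, $K_1$ or $K_2$.*

*Proof.* An idle phase has $D_i\le2dn\le2d\tau_i$. For any other phase, write $m=m_i$ and $\tau=\tau_i$, and put
$$\omega_l=c_l\gamma_l=\max\{\tau,\gamma_l/\sigma_l\}.$$
This sequence is nonincreasing. Since $\sum_l\gamma_l/\sigma_l\lesssim w/\varepsilon\le L\tau$,
$$R\omega_0+\sum_{v\text{ near}}\omega_v\lesssim B\tau.\tag{6}$$
We bound the three sums in Lemma 6. The roots contribute $O(R\omega_0)$ in expectation.

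*Open cells.* Condition on the samples, end time, votes and opening decisions. By Lemma 2, each estimate has expected error $O(c_{v^\star})$. So an open cell $v$ contributes $O(\omega_{|v|+1})$.

Call $v$ *active* if $S_{v0}+S_{v1}>0$. An inactive cell opens with probability $1/8$. Charge each open cell to its nearest active ancestor, including itself, or to its root if it has none. The expected number of cells charged from $j$ levels below is at most $2^j8^{-j}$. Consequently,
$$\mathbb E\sum_{v\text{ open}}\omega_{|v|+1}\lesssim R\omega_0+\mathbb E\sum_{u:\,S_u>0}\omega_u.$$

The near cells in the last sum are covered by (6). For a far cell, use $\omega_u\mathbf 1[S_u>0]\le\gamma_uc_uS_u$. The difference between $c_uS_u$ and the number of arrivals in $u$ is a martingale, and the phase ends at a bounded stopping time. Thus $\mathbb E[c_uS_u]=\mathbb E\,m(u)$, and the far cells contribute at most $\mathbb EF_i$.

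*Leaves.* Far leaves contribute at most $F_i$. Consider a near cell $v$ at level $l<L$. Let $S(j)$ count the samples given to its children by its first $j$ arrivals. Given the samples and end time, $v$ is a leaf with probability at most $2^{-S(m(v))}+2^{-H}$.

The $(s+1)$-st sample takes $(s+1)c_{l+1}$ arrivals in expectation. Hence
$$\mathbb E\sup_j\,j2^{-S(j)}\le\sum_{s\ge0}2^{-s}(s+1)c_{l+1}=4c_{l+1}.$$
Also $m(v)2^{-H}\le1$. So $v$ contributes $O(\omega_v)$ in expectation, and (6) completes the proof. ∎

### 7.2. Step (2): The Last Alarm

Call a non-root cell *free* if it contains no center. A grid boundary close to a center can put a large mass in a free cell. Averaging that mass over the shift would lose a factor of $L$. The concavity of $\phi$ avoids this loss.

**Lemma 9.** *There are a constant $C$ and a function $G(\xi)\ge0$, with $\mathbb EG\lesssim\lambda\,\mathtt{cost}$, such that almost surely, for all $\tau>0$,*
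$$\sum_{u\text{ free}}\phi\big(\gamma_u\mu(u)/\tau\big)\le CB+G/\tau.$$

*Proof.* By subadditivity, it suffices to treat one center $z$, the items assigned to it, and the cells that do not contain $z$. We prove a bound $O(\lambda^{-d}L)+G_z/\tau$ in which each item adds $O(\lambda r_x)$ to $\mathbb EG_z$. Summing over centers then gives the lemma, because $k\lambda^{-d}L=B$. At each level we use subadditivity again to split the items into three groups.

*Items with $r_x>\gamma_l/\lambda$.* Use $\phi(\beta)\le\beta$. Over all levels, an item contributes at most $2d\lambda r_x/\tau$.

*Items with $\gamma_l<r_x\le\gamma_l/\lambda$.* Divide these into annuli $2^j\gamma_l<r_x\le2^{j+1}\gamma_l$, where $1\le2^j<1/\lambda$. Annulus $j$ meets $O(2^{jd})$ cells. In each of them apply (2) with $a=(\lambda2^j)^{3/2}$. The constant terms on one level sum to
$$O\Big(\sum_j2^{jd}(\lambda2^j)^{-3/4}\Big)=O(\lambda^{-d}).$$
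Over all levels, an item contributes to the linear terms at most
$$\frac1\tau\sum_{l:\,\gamma_l\ge\lambda r_x}\gamma_l(\lambda r_x/\gamma_l)^{3/2}\lesssim\frac{\lambda r_x}{\tau}.$$

*Items with $r_x\le\gamma_l$.* These lie in $O(1)$ cells per level. They count only if a grid boundary separates them from $z$ in some coordinate, so we may treat one coordinate at a time.

In that coordinate the grid spacings are $h_j=w2^{-j}$ for $0\le j\le L/d$. Each is used at no more than $d$ levels, and on those levels $\gamma_l\le2h_j$. Let $U$ be this coordinate of $(z+\xi)/w$, reduced modulo $1$. It is uniform because $1/w$ is an integer. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer, and put $\delta_j=\langle2^jU\rangle$. A separated item has $r_x\ge\delta_jh_j$. It therefore suffices to bound $\sum_jb_j^{1/3}$, where
$$b_j=\frac{h_j}{\tau}\,\#\{x:r_x\ge\delta_jh_j\}.$$

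Put $Y=\sum_j\delta_j^{-1/2}$. By $b^{1/3}\le1+b^{1/2}$ and the Cauchy–Schwarz inequality,
$$\sum_jb_j^{1/3}\le L+1+\Big(Y\sum_j\delta_j^{1/2}b_j\Big)^{1/2}\le L+1+\frac L\lambda+\frac\lambda L\,Y\sum_j\delta_j^{1/2}b_j.\tag{7}$$
The first three terms are $O(\lambda^{-d}L)$. To handle the last, we claim that for $0<\eta\le1/2$,
$$\mathbb E\big[\delta_i^{-1/2}\,\mathbf 1[\delta_j\le\eta]\big]\lesssim\eta+\sqrt{\eta\,2^{-|i-j|}}.\tag{8}$$

Write $s=|i-j|$. If $i\ge j$, the left side is
$$\int_{-\eta}^\eta\langle2^sy\rangle^{-1/2}dy\lesssim2^{-s}\big(2^s\eta+\sqrt{2^s\eta}\big).$$
If $i<j$, it is at most the integral of $|y|^{-1/2}$ over the intervals $|y-b2^{-s}|\le\eta2^{-s}$, for integers $|b|\le2^{s-1}$. The interval with $b=0$ contributes $4\sqrt{\eta2^{-s}}$. The others contribute
$$O\Big(\eta2^{-s/2}\sum_{b=1}^{2^{s-1}}b^{-1/2}\Big)=O(\eta).$$
This proves (8).

Summing (8) over $i$ gives $\mathbb E[Y\mathbf 1[\delta_j\le\eta]]\lesssim L\eta+\sqrt\eta$. For an item $x$, set $\eta_j=\min\{1/2,r_x/h_j\}$. Its expected contribution to the last term of (7), multiplied by $\tau$, is at most a constant times
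$$\lambda\sum_jh_j\eta_j^{3/2}+\frac\lambda L\sum_jh_j\eta_j.$$
The terms of the first sum decay geometrically on both sides of $h_j=r_x$, so that sum is $O(r_x)$. Every term of the second sum is at most $r_x$. The total is $O(\lambda r_x)$. ∎

**Lemma 10.** *Let $K_2$ be a sufficiently large integer. With probability at least $1-n^{-3}$, no phase with tolerance at least $G/B$ raises an alarm.*

*Proof.* Condition on $\xi$ and on the history before such a phase. Run the phase to a fixed time, ignoring alarms. The $S_u$ are then independent binomial variables with means $\beta_u\le\gamma_u\mu(u)/\tau$. There are three kinds of cells $v$.

- If both children are free, then $q_v\le3S_{v0}^{1/3}+3S_{v1}^{1/3}$.
- If both children contain a center, then $z_v\le H$ gives $q_v\le1+2L$. There are at most $k$ such cells.
- Otherwise one child $u$ contains a center and its sibling $u'$ is free. Then $z_v\le S_{u'}+S_u\mathbf 1[S_u<H]$. There are at most $kL$ such cells.

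Therefore
$$Q\le O(kL)+3\sum_{u\text{ free}}S_u^{1/3}+\sum_{u\text{ not free},\ |u|\ge1}S_u^{1/3}\mathbf 1[S_u<H].$$

Consider the contribution of a term of the last sum to $\ln\mathbb Ee^Q$. If $\beta_u>2H$, then by (3) it is at most $\ln(1+e^{2L-H/4})\le\ln2$. If $\beta_u\le2H$, it is $O(\beta_u^{1/3})$. Along the path of a center, $\beta_u$ is nonincreasing and at least halves every $2d$ levels, by (4). So each path contributes $O(L+H^{1/3})=O(L)$.

Applying (3) and Lemma 9 to the free cells, we obtain
$$\ln\mathbb Ee^Q\lesssim B+G/\tau\le2B.$$
Markov's inequality for $e^{(Q+Z_t-Z_0)/2}$ bounds the probability that the alarm condition holds at this time by $9e^{O(B)-K_2B/2}$. This is at most $n^{-5}$ for large $K_2$. Take a union bound over at most $n$ times and $n$ phases. ∎

### 7.3. Step (3): Summing the Errors

*Proof of Theorem 4.* Let $D=\sum_iD_i$. The tolerances grow geometrically and $\sum_iF_i=F$. Lemma 8 and (5) therefore give
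$$\mathbb E[F+D]\le C_1\big(B\,\mathbb E\tau_I+\lambda\,\mathtt{cost}\big),\tag{9}$$
where $C_1$ does not depend on $\rho$, $K_1$ or $K_2$.

We require $K_1B/2$ to exceed both $R$ and the number of near cells. By Lemma 7, the $i$-th compression then has error at most $C_0K_1B\theta_i$, where $C_0$ depends only on $d$. Choose $\rho\ge1+8C_0$, and then choose $K_1$ to satisfy $K_1\ge16\rho C_1$ as well. Since $\theta_{j+1}\ge\rho\theta_j$,
$$\Big\|\nu_i'-\sum_{j\le i}m_j\Big\|\le D+C_0K_1B\sum_{j<i}\theta_j\le D+\frac{K_1B\theta_i}{8}.$$

Suppose that $\theta_i>\tau_i$. Then more than $K_1B/2$ far cells are $(\theta_i/2)$-heavy for $\nu'_i$, so
$$\frac{K_1B\theta_i}{4}\le\sum_{v\text{ far}}\gamma_v\nu_i'(v)\le F+D+\frac{K_1B\theta_i}{8}.$$
Whether or not $\theta_i>\tau_i$, it follows that
$$\theta_i\le\tau_i+\frac{8(F+D)}{K_1B}.\tag{10}$$

If $I\ge2$, then phase $I-1$ raised an alarm and $\tau_I=\rho\theta_{I-1}$. By Lemma 10, $\tau_{I-1}<G/B$ except with probability $n^{-3}$. Since $\tau_I\le2\rho n$ always,
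$$B\,\mathbb E\tau_I\le B\tau_1+\rho\,\mathbb EG+\frac{8\rho}{K_1}\mathbb E[F+D]+\frac{2\rho B}{n^2}.$$
By (9), the third term is at most $\frac12(B\,\mathbb E\tau_I+\lambda\,\mathtt{cost})$. Also $B\tau_1\lesssim M^{1-1/d}/\varepsilon$ and $B/n^2=O(1)$. Rearranging gives
$$B\,\mathbb E\tau_I\lesssim M^{1-1/d}/\varepsilon+\lambda\,\mathtt{cost}.$$

Finally, $\|\nu_I-\mu\|\le D+2C_0K_1B\theta_I$. By (9) and (10), its expectation is $O(M^{1-1/d}/\varepsilon+\lambda n\,\mathtt{opt}_k)$. Lemmas 4 and 5 complete the proof. ∎

## 8. Proof of Theorem 5

The output consists of $\bar\xi$, $\pi$ and the code for $\nu_I$. By Lemma 7, it has $O(B)$ bits.

For the working memory, we must show that the load controls the size of the sketch, even though the load never looks at the counters. The *record* of a cell $v$ contains $(s_{v0},s_{v1})$, the outcome of its vote if there was one, and the states of its children's surviving counters. We store the records that have left their initial state, together with the records of their ancestors.

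Let $\ell_u=\ln(1+j)$ if the counter of $u$ survives and has state $j$. Let $\ell_u=0$ if it has been discarded. Encode the pair of sample counts by its offset from the nearest anchor. The record of $v$ then takes $O(1+q_v+\ell_{v0}+\ell_{v1})$ bits.

**Lemma 11.** *Condition on $\xi$ and the earlier phases, and run a phase to a fixed time, ignoring alarms. For every $h\ge1$, with probability at least $1-4e^{-h}$, the stored records have total length $O(R+Q+h)$.*

*Proof.* Put $\beta_u=\mathbb ES_u$ and $\Phi=\sum_u\min\{1,\beta_u\}$, summed over non-root cells.

*The load controls $\Phi$.* We have $2Q\ge\sum_u\mathbf 1[S_u>0]$ and $\Pr[S_u>0]\ge\frac12\min\{1,\beta_u\}$. By independence, $\mathbb Ee^{-2Q}\le e^{-\Phi/4}$. Hence $\Phi\le8Q+4h$ except with probability $e^{-h}$.

*The number of records.* Let $\mathcal H$ consist of the roots and the cells with $\beta_u\ge1$. This set is closed under taking parents, and $|\mathcal H|\le R+\Phi$.

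Call $u$ *touched* if it has a sample, or if its counter would have advanced had it never been discarded. These events are independent and have probability at most $2\beta_u$. Let $a_u$ be the number of levels from $u$ up to $\mathcal H$. The number of records is at most $|\mathcal H|+\sum_{u\text{ touched}}a_u$.

At most $2|\mathcal H|$ cells have $a_u=1$, and each of them has $\beta_u<1$. By (4), for $j\ge1$,
$$\sum_{u:\,a_u=j}\beta_u\lesssim|\mathcal H|\,2^{-j/(2d)}.$$
Since $e^{1/(4d)}<2^{1/(2d)}$,
$$\ln\mathbb E\exp\Big(\frac1{4d}\sum_{u\text{ touched}}a_u\Big)\le\sum_{u\notin\mathcal H}2\beta_ue^{a_u/(4d)}\lesssim|\mathcal H|.$$
So there are $O(R+\Phi+h)$ records except with probability $e^{-h}$.

*The counters.* Let $u$ have parent $v$ and sibling $u'$, and let $E$ be the event that its counter survives. The counter's coins are independent of $E$ and $q_v$. By Lemma 2,
$$\mathbb Ee^{\ell_u/3-q_v}\le1+2\beta_u\,\mathbb E[\mathbf 1_Ee^{-q_v}].$$
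We claim that the right side is $1+O(\min\{1,\beta_u\})$. This is immediate for $\beta_u\le1$. For $1<\beta_u\le n$, we split the expectation into three cases.

1. $S_u<\beta_u/2$. This has probability at most $e^{-\beta_u/8}$.
2. $z_v\ge\min\{\beta_u/2,H/8\}$. Then $e^{-q_v}\le e^{-(\beta_u/2)^{1/3}}+e^{-L}$.
3. Neither holds. Then $s_u>z_v$, so the nearest anchor has $H$ in the coordinate of $u$. Hence $S_u>7H/8$ and $S_{u'}<H/8$. The vote has already occurred, and $u$ led its tally by at least $H/4$. Given the samples, $E$ has probability at most $2^{-H/4}\le1/n$.

Each case contributes $O(1/\beta_u)$ to $\mathbb E[\mathbf 1_Ee^{-q_v}]$, which proves the claim.

For fixed $b\in\{0,1\}$, the variables $\ell_{vb}/3-q_v$ are independent across $v$. Thus
$$\ln\mathbb E\exp\Big(\tfrac13\sum_v\ell_{vb}-Q\Big)\lesssim\Phi.$$
Markov's inequality for both values of $b$ gives $\sum_u\ell_u\lesssim Q+\Phi+h$, except with probability $2e^{-h}$. The three estimates together prove the lemma. ∎

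*Proof of Theorem 5.* Take $h=a'B$ for a large integer constant $a'$. The algorithm draws $n^{O(1)}$ Laplace variables. Except with probability $n^{O(1)}e^{-h}$, each has absolute value at most $h$ times its scale, and Lemma 11 holds at every time in every phase. In particular, every noise value fits in $O(1)$ words.

*Parsing.* At a time with no alarm, $Q<K_2B+2h$. One further item adds at most $2L$ to the load. So $Q=O(B)$ throughout, and the sketch has $O(B)$ bits.

*Growing.* At most $Q$ cells are active. Put $N=2R+4Q+32h$, and suppose that Algorithm 2 visits more than $N$ cells. Among the first $N$, at least $(N-R)/2$ are open, so at least $N/4$ are both open and inactive. Each inactive cell opens with probability $1/8$. By Hoeffding's inequality, this event has probability at most $e^{-N/32}\le e^{-h}$.

Since $\mathbb Ee^{|Z|/(2c)}\le3$, the first $N$ noise values in the search satisfy $\sum|Z|/c\le5N$, except with probability $e^{-N}$. A stored multiplier is at most the counter's state plus $|Z|/c$. It therefore takes $O(1+\ell_{v^\star}+|Z|/c)$ bits, and the whole code takes $O(B)$ bits.

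For large enough $a'$, all the failure probabilities sum to at most $2^{-aB}$.

*Representation.* For each root, list the records of a sketch or code in preorder. Each record states which child it is and, in unary, how many levels to climb from its predecessor. These headers average $O(1)$ bits per record, and no record exceeds $O(L)$ bits.

Cut each list into blocks of $\Theta(L)$ bits, allowing one shorter block per root. Label each block with the name of its first cell, and keep the blocks in a balanced search tree. Blocks are split and merged as in a B-tree. This uses $O(R+B/L)=O(M)$ words. Reading, inserting or changing a record takes $O(\log n)$ time, by searching the tree and scanning $O(1)$ blocks. An item accesses $L$ records, so an update takes $O(\log^2n)$ time.

*Merging.* The mass of a cell under a code can be found by walking down from its root, in $O(\log^2n)$ time and $O(1)$ extra words. A depth-first search needs no stack, because the name of a cell records its path.

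We test a threshold by a search that stops after $K_1B+1$ heavy cells. This takes $O(B\log^2n)$ time, as does writing a compressed code. The thresholds tested during the run are distinct powers of two between $\tau_1$ and $O(n)$, so there are $O(\log n)$ of them. The total is $O(M\log^4n)$ time, which also covers Algorithm 2 and Lemma 4. ∎

## 9. Conclusion

In fixed dimension, a private generator that competes with the best $k$-atom approximation of a stream can be built in $O(k)$ words. Larger memory reduces the approximation term at the optimal rate $(k/M)^{1/d}$. For $d\ge2$, the noise term matches the lower bound for algorithms with unlimited memory.

Our constants are exponential in $d$ and have not been optimized. We do not prove a matching lower bound for the noise term when $d=1$. Continual release and general metric spaces are natural next cases for the light-child representation.

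## A. Proof of Lemma 2

An arrival in state $j$ increases $V$ by an amount with mean $1$ and variance $g_j-1$. So $V-m$ is a martingale in $m$, and $\mathbb EV=m$. The expected number of arrivals spent in state $j$ is at most $g_j$. Hence
$$\mathbb E(V-m)^2\le\sum_jg_j(g_j-1)\le c^2\sum_{a\ge0}(3/4)^a=4c^2.$$

A state $j\ge1$ lies in a stage $a\ge1$. It satisfies $1+j\le\frac92\,3^{a-1}$ and $V\ge c(3/2)^{a-1}$. Since $(3/2)^3>3$, we have $(1+j)^{1/3}\le1+2V/c$. This also holds for $j=0$, and taking expectations gives the second claim.

Each arrival in state $0$ advances the counter with probability $1/c$, which gives the third claim. ∎

## B. Proof of Lemma 4

Bisect $[0,2)^d$ cyclically to depth $h=\log R$. The last level consists of our roots, so all counts in this hierarchy can be computed from the root counts. Replacing an item changes the counts on each level by at most $2$ in $\ell_1$.

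For $d\ge2$ we follow [17]. Add Laplace noise of scale $C2^{(h-l)/4}/\varepsilon$ to the counts on each level $l\ge1$, and clip at zero. For large $C$ this is $(\varepsilon/4)$-differentially private. Starting from total mass $n$, decode as in Section 4.4, opening every internal cell and keeping its first child. Divide by $n$ to obtain $\pi$. The arguments of Lemmas 5 and 6, applied to this hierarchy, give
$$n\,\mathbb E[W_1(p,\pi)]\lesssim\frac1\varepsilon\sum_{l=1}^h2^{l(1-1/d)}2^{(h-l)/4}\lesssim\frac{R^{1-1/d}}{\varepsilon}.$$

For $d=1$ we use the binary tree mechanism [5, 9], with noise of scale $8h/\varepsilon$ on levels $1,\dots,h$. Each of the $R-1$ proper prefix counts is a sum of at most $h$ node counts. Its noisy version therefore has expected absolute error $O(h^{3/2}/\varepsilon)$.

Clip these estimates to $[0,n]$ and sort them. Neither operation increases their $\ell_1$ distance to the true prefix counts, which are already sorted. Let $\pi$ be the distribution with the resulting cumulative counts. Then $W_1(p,\pi)$ is $w/n$ times this $\ell_1$ distance. Since $wR=2$ and $h\lesssim\log(2M)$, the bound follows.

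Both constructions use $O(R)$ numbers and $O(R\log n)$ time. The noise values fit in $O(1)$ words on the event used in Section 8. ∎

## C. Proof of Theorem 2

**Part (a).** The generator is determined by the final memory contents and by random bits independent of the input. Suppose that a family $\mathcal F$ of streams has pairwise distances greater than $4\eta$, and that the expected error on each is at most $\eta$. By Markov's inequality and averaging, some choice of the random bits gives error at most $2\eta$ on half of $\mathcal F$. Those streams must have distinct final memory contents. So the algorithm uses at least $\log|\mathcal F|-O(1)$ bits.

Let $J=\lfloor(\zeta/2)\log(\varepsilon n)\rfloor$. The assumption on $M$ implies that, as $\varepsilon n\to\infty$,
$$\frac{\Lambda(M)}{\varepsilon n}=o\big(M^{-1/d}2^{-J}\big).\tag{11}$$
Divide $\Omega$ into $k'=\lfloor k^{1/d}\rfloor^d$ cubes of side $s\ge k^{-1/d}$. In both cases below, we bound the distance between two streams from below by testing against the distance to the support of one of them.

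*Case 1: $(M/k)^{1/d}<200A$.* In the middle half of each cube, choose $2^J$ sites at mutual distance at least $s2^{-J-1}$. A stream selects one site per cube and divides its items as evenly as possible among the selected sites. Then $\mathtt{opt}_k=0$.

A greedy choice gives at least $2^{(J/2-1)k'}$ streams, any two of which differ in at least half the cubes. Their pairwise distances are at least $s2^{-J-3}$. By (11), this exceeds four times the allowed error. Since $k'=\Omega_A(M)$, the bound follows.

*Case 2: $m:=\lfloor(M/k)^{1/d}/(200A)\rfloor\ge1$.* For each cube, with lower corner $z$, and each $1\le j\le J$, divide $z+s2^{-j}[1,2)^d$ into $m^d$ equal boxes. This gives $P=k'm^dJ=\Omega_A(MJ)$ disjoint boxes.

Put $N=\lfloor n/(2^{J+1}M)\rfloor\ge1$. In each box of index $j$, a stream places $N2^j$ items at one of two sites, one third or two thirds of the way along the diagonal. This uses at most $n$ items, and the rest go to the origin.

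Write $\Delta=PNs/(mn)$. Using the cubes' corners as centers gives $\mathtt{opt}_k\le2m\Delta$. Hence
$$4A(k/M)^{1/d}\,\mathtt{opt}_k\le\Delta/25.$$
A greedy choice gives $2^{\Omega(P)}$ streams, any two of which differ in at least $P/4$ boxes. Each such box contributes at least $Ns/(3mn)$ to their distance, so the distance is at least $\Delta/12$. Finally, $\Delta=\Omega_A(M^{-1/d}2^{-J})$. By (11), the distance again exceeds four times the allowed error.

**Part (b).** Divide $\Omega$ into $P=\lfloor(M-1)^{1/d}\rfloor^d$ boxes of side $s=P^{-1/d}$. In each box, place $N=\lfloor1/\varepsilon\rfloor$ items at one of the two diagonal sites, chosen independently and uniformly. Put the remaining items at the origin. Then $\mathtt{opt}_M=0$.

Let $f_i$ be the 1-Lipschitz tent of height $s/3$ centered at the first site of box $i$. Every signed sum of these tents is 1-Lipschitz, so
$$W_1(\mu_{\mathcal X},\mathcal T)\ge\sum_i\Big|\int f_i\,d(\mu_{\mathcal X}-\mathcal T)\Big|.$$
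Switching the site in box $i$ changes $\int f_i\,d\mu_{\mathcal X}$ by $Ns/(3n)$. By group privacy, it changes the law of $\mathcal T$ by a factor of at most $e^{\varepsilon N}\le e$. So the $i$-th term has expectation at least $Ns/(6en)$. Summing over the boxes gives $\Omega(M^{1-1/d}/(\varepsilon n))$. ∎
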